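# Temporal Difference Updating without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HL(λ) rule of Hutter and Legg is temporal difference learning with a derived learning rate. We ask what it learns when the discount horizon $1/(1-\gamma)$ is as long as its memory, or longer. The setting is one run of a finite irreducible Markov chain with rewards in $[0,1]$, with the memory tending to infinity. The rule has a limit at $\gamma=1$, and there it learns the average reward. However, outside two degenerate cases, it learns the difference between two state values if and only if the ratio of memory to horizon tends to infinity. When the ratio stays bounded, the error remains of constant size, and we determine its limit laws. For $\lambda=\gamma=1$ the law has a closed form that extends Lévy's stochastic area formula. We then weight each visit by a positive, polynomially bounded function of the time since the previous visit to the same state. Exactly the functions proportional to this time remove the failure on all chains. With these weights and $\lambda=1$, the mean squared error after $t\ge\tau\ln^2(eS)$ steps is $O(\tau^3/t)$ uniformly in $\gamma$, where $S$ is the number of states and $\tau\ge4$ bounds the mean hitting times. This is minimax optimal up to a constant whenever the horizon is at least $\tau$.

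## 1 Introduction

Temporal difference learning [Sut88] estimates the value
$$\overline V_s:=\mathbf E\{r_k+\gamma r_{k+1}+\gamma^2r_{k+2}+\cdots\mid s_k=s\}$$
of each state from a stream of states and rewards. Hutter and Legg [HL08] obtained a version with no learning rate to tune. Their rule HL(λ) keeps a visit counter $N^t_s$, which decays by $\lambda$ per step, and an eligibility trace $E^t_s$, which decays by $\lambda\gamma$. Its update is
$$V^{t+1}_s=V^t_s+E^t_s\,\beta_t(s,s_{t+1})\big(r_t+\gamma V^t_{s_{t+1}}-V^t_{s_t}\big),\qquad \beta_t(s,s')=\frac1{N^t_{s'}-\gamma E^t_{s'}}\,\frac{N^t_{s'}}{N^t_s}.\tag{1}$$
Two time scales remain in this rule, the *horizon* and the *memory*,
$$H:=\frac1{1-\gamma},\qquad n:=1+\lambda+\dots+\lambda^{t-1}.$$

Decisions depend on differences of values, and these stay bounded as $\gamma\to1$. On a fixed history the first factor of $\beta_t$ grows in proportion to $H$, just as the values do. One might therefore hope that a rule which needs no learning rate needs no discount either. Does HL(λ) learn value differences when the horizon is not short compared with the memory?

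We answer this for finite irreducible chains with bounded rewards. Apart from two degenerate cases, the differences are learnt exactly when $n/H\to\infty$. When $n/H$ stays bounded, the error is asymptotically a quadratic functional of planar Brownian motion, however fast the chain mixes. The cause lies in the least squares problem behind (1), which counts all visits equally. Weighting a visit by the time since the previous visit to that state removes the failure and leaves the form of (1) intact. Among positive, polynomially bounded functions of that time, only its multiples do so.

The closest earlier work is that of Cheikhi and Russo [CR23]. For many independent episodes of a fixed process, they show that Monte Carlo errors in value differences generally grow with the horizon, while those of batch TD are controlled by a crossing time. Their limits are Gaussian and do not cover a run no longer than the horizon. Our Theorem 5 also shows that a weighted average of full returns can shed the horizon. Dai and Walter [DW21] estimate a single value from one run with error $\tilde O(H^2\sqrt{\tau/t})$, where $\tau$ is a hitting time. For differences we replace $H^2$ by $\tau$.

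Our weights are relatives of the replacing trace of Singh and Sutton [SS96], who compared first-visit and every-visit averages in absorbing chains. Other routes to horizon-free or undiscounted estimates use a reference state [CW98] or step sizes [TV02, DM22]. The scaling in Section 3 is that of near-unit-root autoregression [Phi87], and the Fourier method in Section 4 is Lévy's [Lév51]. To our knowledge the threshold, the limit laws and the characterisation of the weights are new.

*Section 2* derives the weighted rule and an exact formula for its error. *Section 3* finds the threshold and the limit laws, and *Section 4* evaluates the undiscounted law. *Section 5* identifies the weights that work, and *Section 6* bounds their error on finite runs. *Section 7* lists what remains open.

## 2 Derivation

Let $s_1,s_2,\dots$ be an irreducible Markov chain on $S\ge2$ states, with any initial state, and let $r_u\in[0,1]$. Given the history $\mathcal F_u$ up to $s_u$, the law of $(r_u,s_{u+1})$ depends only on $s_u$. We take $\lambda,\gamma\in(0,1]$ and write $[j]:=\sum_{i=0}^{j-1}\gamma^i$. The symbol $\delta_{xy}$ is the Kronecker delta.

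The *age* $a^u_s$ is $u$ minus the time of the last visit to $s$ up to time $u$, where that time is taken as $0$ if there has been no visit. Fix a positive function $f$ of at most polynomial growth. The visit at time $k$ receives the weight
$$w_k:=f(a^{k-1}_{s_k}+1),$$
that is, $f$ of the time since the previous visit.

Suppose first that $\gamma<1$, and let $v_k:=\sum_{u\ge k}\gamma^{u-k}r_u$. As in [HL08], we minimise $\sum_{k\le t}\lambda^{t-k}w_k(v_k-V_{s_k})^2$ and then replace the unknown tail $v_t$ by $V^t_{s_t}$. This gives
$$N_sV^t_s=R_s+E_sV^t_{s_t},\tag{2}$$
where, suppressing the index $t$,
$$N_s:=\sum_{k\le t}\lambda^{t-k}w_k\delta_{s_ks},\quad e^u_s:=\sum_{k\le u}\lambda^{t-k}\gamma^{u-k}w_k\delta_{s_ks},\quad E_s:=e^t_s,\quad R_s:=\sum_{u<t}e^u_sr_u.$$
The case $f\equiv1$ is HL(λ), with counters started at zero as in its original derivation.

In (2) at time $t+1$, the terms containing $w_{t+1}$ cancel. Dividing by $\lambda$ and subtracting (2) leaves
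$$N_s(V^{t+1}_s-V^t_s)=E_s(r_t+\gamma V^{t+1}_{s_{t+1}}-V^t_{s_t}).$$
Once all states have been visited, solving this at $s=s_{t+1}$ and substituting back gives (1). So a general $f$ changes just one thing: a visit adds $w_k$ to the counter and the trace, in place of $1$.

To reach $\gamma=1$, put
$$A_s:=\sum_{u<t}e^u_s=\sum_{k\le t}\lambda^{t-k}[t-k]\,w_k\delta_{s_ks}.$$
Then $N_s-E_s=(1-\gamma)A_s$. In terms of $g^t:=(1-\gamma)V^t_{s_t}$ and $h^t_s:=V^t_s-V^t_{s_t}$, Equation (2) reads
$$g^t=\frac{R_{s_t}}{A_{s_t}},\qquad h^t_s=\frac{R_s-g^tA_s}{N_s}.\tag{3}$$
These expressions extend continuously to $\gamma=1$, and we use them as the definition there. A fraction with zero denominator is read as $0$. We always have $g^t\in[0,1]$ and $|h^t_s|\le t$.

Next we describe the quantities being estimated. Let $\bar g$ be the average reward. Let $\bar h$ be the unique function of stationary mean zero for which
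$$\xi_u:=r_u-\bar g+\gamma\bar h_{s_{u+1}}-\bar h_{s_u}$$
is a martingale difference sequence. If $\Pi$ is the transition matrix, $\pi$ its stationary law and $\bar r$ the vector of mean rewards, then
$$\bar h=(\mathrm{Id}-\gamma(\Pi-\mathbf 1\pi))^{-1}(\bar r-\bar g\mathbf 1).$$
Thus $\bar h$ is continuous in $\gamma\in[0,1]$, and $\xi_u$ is bounded uniformly in $\gamma$. For $\gamma<1$ we have $\overline V_s=H\bar g+\bar h_s$.

Fix two states $s\ne s'$. The errors of interest are
$$\Delta:=(h^t_s-h^t_{s'})-(\bar h_s-\bar h_{s'}),\qquad \varepsilon:=g^t-\bar g-(1-\gamma)\bar h_{s_t}.$$
For $\gamma<1$, $\Delta$ is the error in $V^t_s-V^t_{s'}$.

Put $X_s:=\sum_{u<t}e^u_s\xi_u$. Summation by parts gives
$$\sum_{u<t}e^u_s(\bar h_{s_u}-\gamma\bar h_{s_{u+1}})=N_s\bar h_s-E_s\bar h_{s_t},$$
and hence
$$R_s=X_s+N_s(\bar h_s-\bar h_{s_t})+A_s\big(\bar g+(1-\gamma)\bar h_{s_t}\big).$$
Inserting this in (3), we obtain, whenever the denominators are positive,
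$$\Delta=\frac{X_s-\varepsilon A_s}{N_s}-\frac{X_{s'}-\varepsilon A_{s'}}{N_{s'}},\qquad \varepsilon=\frac{X_{s_t}}{A_{s_t}}.\tag{4}$$

We will compare $e^u_s$ and $A_s$ with their deterministic counterparts
$$\bar e^u:=\sum_{k\le u}\lambda^{t-k}\gamma^{u-k},\qquad \bar A:=\sum_{u<t}\bar e^u=\sum_{j=0}^{t-1}\lambda^j[j].$$
Write $H_n:=\min\{n,H\}$. Since $\sum_{i<t}(\lambda\gamma)^i\le H_n$, we have, for $n\ge4$,
$$\bar e^u\le\lambda^{t-u}H_n,\qquad \lambda^j[j]\le H_n\ \ (j<t),\qquad \tfrac1{16}nH_n\le\bar A\le nH_n.\tag{5}$$
For the lower bound, note that the indices $j\ge n/2$ carry at least $n/4$ of the total weight $\sum_{j<t}\lambda^j=n$. For these indices, $[j]\ge(1-e^{-1})\min\{j,H\}\ge H_n/4$.

## 3 A general Markov process

In this section the chain and $f$ are fixed, while $t,\lambda,\gamma$ vary in any way such that $n\to\infty$. Constants $C$ may depend on the chain and on $f$.

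We begin by turning the visit counts into martingales. Let $T_s\ge1$ be the number of steps until the next visit to $s$, and define
$$\mu_s:=\frac{\mathbf E_sf(T_s)}{\mathbf E_sT_s},\qquad D^u_s:=\sum_{k\le u}\Big(\frac{w_k\delta_{s_ks}}{\mu_s}-1\Big),\qquad \varphi_s(x,a):=\mathbf E_x\Big\{\frac{f(a+T_s)}{\mu_s}-T_s\Big\}.$$
The quantity $D^u_s+\varphi_s(s_u,a^u_s)$ is the conditional expectation of $D_s$ at the next visit to $s$. As $\varphi_s(s,0)=0$, it is a martingale. Call its increment from time $u$ to time $u+1$ $\eta^u_s$.

Ages have geometric tails uniformly in $u$. Therefore all moments of $\varphi_s(s_u,a^u_s)$ and $\eta^u_s$ are bounded uniformly in $u$. Summation by parts now gives, for deterministic $\kappa_1,\dots,\kappa_u$,
$$\sum_{k\le u}\kappa_k\Big(\frac{w_k\delta_{s_ks}}{\mu_s}-1\Big)=\sum_{k=2}^u\kappa_k\eta^{k-1}_s+\rho,\qquad \|\rho\|_2\le C\Big(\max_k|\kappa_k|+\sum_{k<u}|\kappa_{k+1}-\kappa_k|\Big),\tag{6}$$
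where $\rho$ is $\mathcal F_u$-measurable.

Define the fluctuations
$$m_s:=\frac{N_s}{\mu_s}-n,\quad U^u_s:=\frac{e^u_s}{\mu_s}-\bar e^u,\quad Q_s:=\frac{A_s}{\mu_s}-\bar A,\quad P_s:=\sum_{u<t}U^u_s\xi_u,\quad \bar X:=\sum_{u<t}\bar e^u\xi_u.$$
The first three are sums of the form (6), with $\kappa_k$ equal to $\lambda^{t-k}$, $\lambda^{t-k}\gamma^{u-k}$ and $\lambda^{t-k}[t-k]$ respectively. The first two sequences are monotone. The third has total variation at most $2H_n$, because $\lambda^{j+1}[j+1]-\lambda^j[j]\le(\lambda\gamma)^j$. Orthogonality of martingale differences and (5) therefore give
$$\|m_s\|_2\le C\sqrt n,\quad \|U^u_s\|_2\le C\lambda^{t-u}\sqrt{H_n},\quad \|P_s\|_2\le C\sqrt{nH_n},\quad \|Q_s\|_2,\ \|\bar X\|_2\le CH_n\sqrt n.$$

Put $J_s:=P_s-\bar XQ_s/\bar A$, which is $O_P(\sqrt{nH_n})$. Then $X_s/\mu_s=(\bar X/\bar A)(\bar A+Q_s)+J_s$. With $y=s_t$, Equation (4) yields
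$$\varepsilon=\frac{\bar X}{\bar A}+\frac{J_y}{\bar A+Q_y},\qquad \frac{X_s-\varepsilon A_s}{N_s}=\frac1{n+m_s}\Big(J_s-J_y\frac{\bar A+Q_s}{\bar A+Q_y}\Big).$$
There are finitely many states, and the ratios $m_x/n$ and $Q_x/\bar A$ are $O_P(n^{-1/2})$ for each. So the denominators are positive with probability tending to one, and
$$\varepsilon=O_P(n^{-1/2}),\qquad \Delta=\frac{J_s-J_{s'}}n+O_P(n^{-1/2})=O_P\big(\sqrt{H_n/n}\big).\tag{7}$$

We now find the limit of $\Delta$ when
$$n(1-\lambda)\to b\in[0,1],\qquad n(1-\gamma)\to c<\infty.\tag{8}$$
Since $n(1-\lambda)=1-\lambda^t$, the ratio $t/n$ tends to $L:=-b^{-1}\ln(1-b)$. This is read as $1$ for $b=0$ and as $\infty$ for $b=1$. Also $\gamma\to1$, so $\xi_u$ differs from its version at $\gamma=1$ by a martingale difference that is uniformly $o(1)$.

Let $\eta^u:=\eta^u_s-\eta^u_{s'}$, and let $\Sigma$ be the stationary covariance matrix of $(\eta^u,\xi_u)$ at $\gamma=1$. This is the long-run covariance of the count difference $D_s-D_{s'}$ and the total reward. Let $(M,W)$ be a planar Brownian motion on $(-L,0)$ with covariance $\Sigma$.

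The conditional covariance of $(\eta^u,\xi_u)$ is a polynomially bounded function of the Markov chain $(s_u,a^u_s,a^u_{s'})$. After both states have been visited, this chain is irreducible and positive recurrent. Its laws are tight, so its ergodic averages converge in probability uniformly in the starting time of the averaging window. Bounded fourth moments give the Lindeberg condition. By the martingale central limit theorem [HH80, Corollary 3.1], the sums $n^{-1/2}\sum(\eta^u,\xi_u)$ over finitely many intervals of $(u-t)/n$ converge jointly to the corresponding increments of $(M,W)$.

This extends to weighted single and double sums. Indeed, for deterministic coefficients,
$$\mathbf E\Big(\sum_{k<u}\kappa_{ku}\eta^k\xi_u\Big)^2\le C\sum_{k<u}\kappa_{ku}^2,$$
because $\xi_u$ is bounded, and the analogous bound holds for single sums. Any square integrable kernel on $\{x<y\}$ can be approximated by finite combinations of indicators of rectangles lying in that set. For such step kernels the double sum is a polynomial in interval sums. Hence, when the rescaled coefficients converge in $L^2$, the single and double sums converge jointly to the corresponding Wiener and iterated Itô integrals.

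In the coordinates $x=(k-t)/n$ and $y=(u-t)/n$, the coefficients $\lambda^{t-k}\gamma^{u-k}$ converge to
$$K(x,y):=e^{bx-c(y-x)}\,\mathbf 1\{-L<x<y<0\}.$$
Put $K_1(x):=\int K(x,y)\,dy$ and $K_2(y):=\int K(x,y)\,dx$. The convergence holds in $L^1$ and $L^2$, and also for these marginals, by dominated convergence. For $b=0$ the support is bounded, and for $b>0$ the coefficients are eventually at most $Ce^{bx/2}$.

The remainders in (6) contribute $O_P(\sqrt n)$ to $P_s$ and $O_P(n)$ to $Q_s$, which is negligible. Thus, jointly in law,
$$\frac{P_s-P_{s'}}n\to\iint K\,dM\,dW,\quad \frac{Q_s-Q_{s'}}{n^{3/2}}\to\int K_1\,dM,\quad \frac{\bar X}{n^{3/2}}\to\int K_2\,dW,\quad \frac{\bar A}{n^2}\to\iint K.$$
By (7), $\Delta$ converges in law to
$$Z:=\iint K(x,y)\,dM(x)\,dW(y)-\frac{\int K_1\,dM\,\int K_2\,dW}{\iint K}.\tag{9}$$

It remains to decide when $Z$ is constant. By the product formula for Wiener integrals, $Z-\mathbf EZ$ is the double Wiener–Itô integral of $K(x,y)-K_1(x)K_2(y)/\iint K$. Let $K_+$ and $K_-$ be the symmetric and antisymmetric parts of this kernel. The isometry for double integrals gives
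$$\operatorname{Var}Z=(\Sigma_{11}\Sigma_{22}+\Sigma_{12}^2)\|K_+\|_2^2+\det\Sigma\,\|K_-\|_2^2.$$
As $(x,y)\to(0,0)$ off the diagonal, $K_1\to0$ and so $K_+\to\frac12$. Hence $K_+\ne0$, and $Z$ is non-constant whenever $\Sigma_{11}\Sigma_{22}>0$. Finally, if $n(1-\gamma)$ does not tend to infinity, then (8) holds along a subsequence. We have proved the following.

**Theorem 1.** *Fix a finite irreducible chain with rewards in $[0,1]$, and a positive $f$ of at most polynomial growth. Let $t,\lambda,\gamma$ vary so that $n\to\infty$.*

1. *In all cases, $\varepsilon=O_P(n^{-1/2})$ and $\Delta=O_P\big(\sqrt{\min\{1,H/n\}}\big)$.*
2. *Under (8), $\Delta$ converges in law to the variable $Z$ of (9).*
3. *If $\Sigma_{11}\Sigma_{22}>0$, then $Z$ is not constant, and $\Delta\to0$ in probability if and only if $n/H\to\infty$.*

The condition $\Sigma_{22}>0$ says that the total reward has positive long-run variance. To understand $\Sigma_{11}$, suppose that it vanishes. Then $\eta^u=0$ along every possible path once both $s$ and $s'$ have occurred. Take a possible closed walk through both states and repeat it periodically. The ages become periodic, so $D_s-D_{s'}$ does not change over a period. That is,
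$$\frac1{\mu_s}\sum_{k\text{ in a period}}w_k\delta_{s_ks}=\frac1{\mu_{s'}}\sum_{k\text{ in a period}}w_k\delta_{s_ks'}.\tag{10}$$
Now let $f\equiv1$, and suppose some loop passes through one of the two states but not the other. Splicing it into the walk changes only one side of (10), which is a contradiction.

**Corollary 2.** *Suppose that $\Sigma_{22}>0$, and that the chain can return to one of $s,s'$ without passing through the other. As $n\to\infty$, the HL(λ) estimate of their value difference is consistent if and only if $n(1-\gamma)\to\infty$.*

The mechanism can be read from $P_s-P_{s'}$. Over a stretch of $n$ steps shorter than the horizon, the rescaled traces of two states drift apart like a random walk, by about $\sqrt n$. This gap multiplies each of $n$ noise terms, so the sum has size $n$. Dividing by counters of size $n$ leaves an error of constant size.

## 4 The undiscounted case

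We evaluate (9) for $b=c=0$, which includes $\lambda=\gamma=1$. After shifting time to $[0,1]$,
$$Z=\int_0^1M\,dW-2\int_0^1M\,dy\int_0^1y\,dW.$$
Write $M=\sqrt{\Sigma_{11}}\,B$, and split $W$ into a multiple of $B$ and a multiple of an independent standard Brownian motion $B'$. Put
$$I:=\int_0^1B\,dy-\tfrac12B_1,\qquad Y(y):=B_y-yB_1-I.$$
Using $\int_0^1B\,dB=\frac12(B_1^2-1)$, we find
$$Z=\Sigma_{12}\big(2I^2-\tfrac12\big)+\sqrt{\det\Sigma}\int_0^1\big(Y(y)-(2y-1)I\big)\,dB'_y.\tag{11}$$
Given $B$, the last integral is Gaussian with variance $\int Y^2-4II'+I^2/3$, where $I':=\int_0^1(y-\frac12)Y\,dy$. With $z:=\frac\theta2\sqrt{\det\Sigma}$, it follows that
$$\mathbf Ee^{i\theta Z}=e^{-i\theta\Sigma_{12}/2}\;\mathbf E\exp\Big\{2i\theta\Sigma_{12}I^2-2z^2\Big(\int Y^2-4II'+\tfrac13I^2\Big)\Big\}.$$

The centred Brownian bridge $Y$ has the expansion
$$Y(y)=\sqrt2\sum_{j\ge1}(\alpha_j\cos2\pi jy+\alpha'_j\sin2\pi jy),$$
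with independent centred Gaussian coefficients of variance $(2\pi j)^{-2}$. In these terms $I=-Y(0)=-\sqrt2\sum\alpha_j$ and $I'=-\sqrt2\sum\alpha'_j/(2\pi j)$.

The factor $\exp(-2z^2\int Y^2)$ has mean $\prod_j(1+z^2/\pi^2j^2)^{-1}=z/\sinh z$. Tilting the measure by this factor keeps the coefficients independent and changes their variances to $(4\pi^2j^2+4z^2)^{-1}$. Under the tilted measure, $I$ and $I'$ are therefore independent centred Gaussians with variances
$$p=\frac{\mathcal L(z)}{4z}\quad\text{and}\quad\frac{1/12-p}{4z^2},\qquad\text{where }\mathcal L(z):=\coth z-\frac1z.$$
Integrating out $I'$ turns $\exp(8z^2II'-\frac23z^2I^2)$ into $\exp(-8z^2pI^2)$. The remaining Gaussian integral over $I$ equals $(1+16z^2p^2-4i\theta\Sigma_{12}p)^{-1/2}$.

**Theorem 3.** *In the setting of Theorem 1 with $b=c=0$, the limit of the error satisfies*
$$\mathbf Ee^{i\theta Z}=\frac z{\sinh z}\cdot\frac{e^{-i\theta\Sigma_{12}/2}}{\sqrt{1+\mathcal L(z)^2-i\theta\Sigma_{12}\,\mathcal L(z)/z}},\qquad z=\tfrac\theta2\sqrt{\det\Sigma},$$
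*where values at $z=0$ are taken by continuity. Its mean is $-\Sigma_{12}/3$ and its variance is $\Sigma_{12}^2/18+\det\Sigma/9$.*

The moments follow from (11), using $\mathbf EI^2=\mathbf E\int Y^2=1/12$ and $\mathbf EII'=0$. The factor $z/\sinh z$ is Lévy's formula for the area enclosed by a Brownian loop. Here the loop is traced by the centred count difference and the centred total reward.

For an example, take two states that are drawn independently with probability $\frac12$ at each step. Let their rewards have variance $\sigma^2$ and means that differ by $d>0$. This is a two-armed bandit played at random, and the true value difference is $d$. For HL(1) we have $\Sigma_{11}=4$, $\Sigma_{12}=d$ and $\Sigma_{22}=\sigma^2+d^2/4$.

The undiscounted estimate of $d$ therefore has a limit law with
$$\text{mean }\tfrac23d\qquad\text{and variance }\tfrac1{18}d^2+\tfrac49\sigma^2.$$
If $\sigma>0$, then (11) has no atoms and full support, so the probability of ranking the arms wrongly tends to a positive constant. Even if $\sigma=0$, the estimate converges in law to $d\,(3+\chi^2_1)/6$ and not to $d$.

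## 5 Choosing the weights

By Theorem 1, a rule that works for all horizons must have $\Sigma_{11}=0$ whenever $\Sigma_{22}>0$. We now solve this condition for $f$.

Consider three states drawn independently and uniformly, with independent fair coin flips as rewards. Here $\Sigma_{22}=\frac14$, and $\mu_s=\mu_{s'}$ by symmetry. If the rule is consistent at $\lambda=\gamma=1$, then (10) must hold.

For $i\ge1$ and $j\ge2$, take a sequence of period $i+j$ in which $s'$ occurs twice, at gaps $i$ and $j$. Place $s$ once inside the gap of length $j$, and fill the other positions with the third state. Equation (10) becomes
$$f(i+j)=f(i)+f(j).$$
Taking $i=1$ gives $f(j)=f(2)+(j-2)f(1)$ for $j\ge2$. Taking $i=j=2$ then gives $f(2)=2f(1)$. So $f(j)=jf(1)$ for all $j$.

Conversely, let $f(j)=j$ on any chain; constant multiples of $f$ give the same estimates. The weights of the visits to $s$ add up to the time of the last visit. Thus $\mu_s=1$, $D^u_s=-a^u_s$ and $\varphi_s(x,a)=a$, so that $\eta^u_s\equiv0$. Only the remainders in (6) survive, giving $P_s=O_P(\sqrt n)$ and $Q_s=O_P(H_n)$. Hence $J_s=O_P(\sqrt n)$, and (7) gives $\Delta=O_P(n^{-1/2})$.

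**Theorem 4.** *For a positive $f$ of at most polynomial growth, the following are equivalent.*

1. *$f(j)$ is proportional to $j$.*
2. *On every finite irreducible chain with rewards in $[0,1]$, and for every pair of states, $\Delta=O_P(n^{-1/2})$ whenever $n\to\infty$, however $\lambda$ and $\gamma$ vary.*
3. *On the three-state chain above, $\Delta\to0$ in probability at $\lambda=\gamma=1$.*

We call the rule with $f(j)=j$ *age-weighted HL*. At $\lambda=\gamma=1$, each visit replaces the state's trace by the current time. The traces of two states then differ only by the difference of their ages, so no random walk can build up. For comparison, the replacing trace of [SS96] with $\lambda=1$ adds $1-\gamma^j$ at a return after $j$ steps, which is nearly proportional to $j$ when $\gamma$ is near $1$.

## 6 Finite runs

We now bound the error of age-weighted HL with $\lambda=1$, so that $n=t$. Let $\tau\ge4$ be an upper bound on $\mathbf E_xT_y$ for all states $x,y$, and let $t\ge\tau\ln^2(eS)$. In this section $C$ denotes absolute constants.

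First we control the ages and the noise. By Markov's inequality, any $\lceil2\tau\rceil$ steps contain a visit to $y$ with conditional probability at least $\frac12$. Hence
$$\|a^u_y\|_p\le Cp\tau\qquad(p\ge1).\tag{12}$$
Stopping the Bellman equation at $T_s$ gives
$$\bar h_x-\bar h_s=\mathbf E_x\sum_{j=0}^{T_s-1}\gamma^j\big(r_{j+1}-\bar g-(1-\gamma)\bar h_s\big).$$
Since $\bar g+(1-\gamma)\bar h_s\in[0,1]$, this has modulus at most $\tau$. So the range of $\bar h$ is at most $2\tau$, and $|\bar h|\le2\tau$ because $\bar h$ has mean zero. For $i<j$ it follows that
$$\Big|\sum_{u=i}^{j-1}\xi_u\Big|=\Big|\sum_{u=i}^{j-1}\big(r_u-\bar g-(1-\gamma)\bar h_{s_{u+1}}\big)+\bar h_{s_j}-\bar h_{s_i}\Big|\le j-i+2\tau.\tag{13}$$

Next we bound the fluctuations of Section 3. Since $w_k\delta_{s_ks}-1=a^{k-1}_s-a^k_s$, they are now explicit:
$$N_s=t-a^t_s,\qquad U^u_s=\tilde a^u_s-a^u_s,\qquad Q_s=-\sum_{k<t}\gamma^{t-1-k}a^k_s,$$
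where $\tilde a^u_s:=(1-\gamma)\sum_{k<u}\gamma^{u-1-k}a^k_s$. By (12), $\|\tilde a^u_s\|_2\le C\tau$ and $\|Q_s\|_4\le CH_t\tau$.

Cut the run into at most $2t/\tau$ blocks of length at most $\lceil\tau\rceil$. In a block starting at time $i$ we have $|U^u_s|\le a^i_s+\tilde a^i_s+\lceil\tau\rceil$, and this bound is $\mathcal F_i$-measurable. By (13) and orthogonality, the sum of $\xi_u^2$ over the block has conditional mean at most $C\tau^2$. Each block thus contributes at most $C\tau^4$ to $\mathbf EP_s^2$.

For $\bar X$, note that $\bar e^u=[u]$ is increasing and at most $H_t$. By (13) and summation by parts, each block contributes to $\bar X$ a martingale increment of modulus at most $CH_t\tau$. Applying Azuma's inequality to these increments, we obtain the second of the bounds
$$\|P_s\|_2\le C\tau\sqrt{t\tau},\qquad \|\bar X\|_4\le CH_t\sqrt{t\tau}.\tag{14}$$

To bound $\varepsilon$, we compare $g^t$ with the pooled average $g_0:=\sum_{u<t}[u]r_u/\bar A$. Summation by parts gives
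$$\bar A(g_0-\bar g)=\bar X+\sum_{u\le t}\bar h_{s_u}-[t]\bar h_{s_t}.$$
With $y=s_t$, Equation (3) gives $\sum_{u<t}([u]+U^u_y)(r_u-g^t)=0$, and this also holds if $A_y=0$. Consequently
$$\bar A\,|g^t-g_0|\le\sum_{u<t}|U^u_y|\le2\sum_{u<t}a^u_y.$$
Using $(1-\gamma)\bar A\le t$, we arrive at
$$\bar A\,|\varepsilon|\le|\bar X|+6t\tau+2\max_y\sum_{u<t}a^u_y.\tag{15}$$
Apply (12) with $p=4\ln(eS)$. The maximum then has $L^4$ norm at most $S^{1/p}Cp\,t\tau\le Ct\tau\ln(eS)$. Together with (5), (14) and the assumption on $t$, this gives
$$H_t\|\varepsilon\|_4\le C\sqrt{t\tau}.$$

Finally we assemble the error. Put $a:=a^t_s+a^t_{s'}$. If $a\le t/2$, then $N_s,N_{s'}\ge t/2$, and the first formula in (4) gives
$$|\Delta|\le\frac2t\big(|P_s|+|P_{s'}|\big)+\frac{4a}{t^2}\big(|\bar X|+\bar A|\varepsilon|\big)+\frac{2|\varepsilon|}t\big(|Q_s|+|Q_{s'}|\big).$$
By Hölder's inequality and the bounds above, each term has $L^2$ norm at most $C\sqrt{\tau^3/t}$. By (12), the event $a>t/2$ has probability at most $C\tau^3/t^3$. As $|\Delta|\le4t$ always, this event contributes at most $C\tau^3/t$ to $\mathbf E\Delta^2$.

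States other than $s$ and $s'$ entered this argument only through the maximum in (15). That term disappears if $g_0$ is used in place of $g^t$ in (3). The first formula in (4) remains valid after this replacement.

For a matching lower bound we use the standard two-point method. Take two states with rewards $1$ and $0$, which switch with probability $q$ at each step. Their value difference is $1/(1-\gamma+2\gamma q)$. For $t\ge\tau\ge4$ and $1-\gamma\le1/\tau$, compare
$$q_0=\frac2\tau\qquad\text{with}\qquad q_1=q_0\Big(1-\tfrac14\sqrt{\tau/t}\Big).$$
Both chains have mean hitting times at most $\tau$. The relative entropy between their runs is at most $t(q_0-q_1)^2/(q_0(1-q_0))\le\frac14$, so the total variation distance is below $\frac12$. Their value differences are separated by at least
$$\frac{2\gamma(q_0-q_1)}{(5/\tau)^2}\ge\frac3{100}\sqrt{\tau^3/t}.$$
On one of the two chains, any estimator has mean squared error at least one eighth of the square of this separation.

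**Theorem 5.** *Let $\lambda=1$ and $\tau\ge4$, and consider finite irreducible chains with rewards in $[0,1]$. There are absolute constants $C,C'>0$ such that the following hold.*

1. *Suppose all mean hitting times are at most $\tau$, and $t\ge\tau\ln^2(eS)$. For every $\gamma\in(0,1]$, every initial state and every pair of states, age-weighted HL satisfies*
$$\mathbf E\Delta^2\le C\tau^3/t.$$
2. *With $g_0$ in place of $g^t$ in (3), the same bound holds for all $t\ge\tau$. It then suffices that $\tau$ bounds the mean times to hit $s$ and $s'$ from every state.*
3. *If $t\ge\tau$ and $H\ge\tau$, every estimator of the value difference has mean squared error at least $C'\tau^3/t$ on some two-state chain with mean hitting times at most $\tau$.*

Neither rule needs to know $\tau$. On the bandit of Section 4, changing the weights turns an error that never vanishes into one of order $t^{-1/2}$.

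## 7 Conclusions

On a finite irreducible chain, HL(λ) survives the removal of the discount, but outside two degenerate cases it then fails to learn value differences. It needs a memory that is long compared with the horizon. Short of that, its error has the limit laws (9). Weighting visits by age repairs the rule without introducing a parameter, and it is the only such repair in the class that we considered.

All of our results concern a fixed chain, and hence a fixed policy. In the control algorithms of [HL08], the errors described here would change the visit counts that produce them, and it would be interesting to know what this feedback does. Theorem 5 is optimal in the worst case over chains, and we make no claim of efficiency on each individual chain. Whether the factor $\ln^2(eS)$ in its first part is needed also remains open.

## References

[CR23] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023. arXiv:2301.13289.

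[CW98] X.-R. Cao and Y.-W. Wan. Algorithms for sensitivity analysis of Markov systems through potentials and perturbation realization. *IEEE Transactions on Control Systems Technology*, 6, 1998.

[DM22] A. M. Devraj and S. P. Meyn. Q-learning with uniformly bounded variance. *IEEE Transactions on Automatic Control*, 67, 2022. arXiv:2002.10301.

[DW21] F. Z. Dai and M. R. Walter. Loop estimator for discounted values in Markov reward processes. *AAAI*, 2021. arXiv:2002.06299.

[HH80] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[HL08] M. Hutter and S. Legg. Temporal difference updating without a learning rate. *Advances in Neural Information Processing Systems 20*, 2008. arXiv:0810.5631.

[Lév51] P. Lévy. Wiener's random function, and other Laplacian random functions. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

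[Phi87] P. C. B. Phillips. Towards a unified asymptotic theory for autoregression. *Biometrika*, 74, 1987.

[SS96] S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22, 1996.

[Sut88] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[TV02] J. N. Tsitsiklis and B. Van Roy. On average versus discounted reward temporal-difference learning. *Machine Learning*, 49, 2002.
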